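# Well-posedness of the optimal visiting problem with automatic switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the exact optimal visiting problem a trajectory must touch each of $N$ targets, and its dynamics and running cost change automatically at each first visit. Bagagiolo, Festa and Marzufero characterized the value of a relaxation in which all switches are optional. We treat the exact problem under their hypotheses on dynamics and running cost, for arbitrary disjoint closed targets, without controllability or transversality. Controls are chattering, or ordinary when the velocity–cost sets are convex. We introduce a local notion of envelope solution, which agrees with the viscosity one in the continuous case, and prove that the value is the only such solution of the Hamilton–Jacobi system. No regularity is imposed on solutions, and the value may in fact fail to be Borel. We also show that the original relaxation converges to the exact value for all (possibly moving) targets if and only if the Hamiltonians are monotone in the memory. A corrected family of relaxations recovers the exact value without monotonicity.

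## 1. Introduction

This paper concerns a controlled trajectory which has to touch $N$ targets, in any order, before a time $T$. The visited targets are recorded in a string $p\in\{0,1\}^N$, on which the dynamics and the running cost depend. In [2] the problem is relaxed: the controller may discard targets at any time for a continuous price, and touching a target has no automatic effect. The main result there (Theorems 2.4–2.5, see also [3]) says that the relaxed values form the unique bounded, uniformly continuous viscosity solution of a system of obstacle problems. Removing the relaxation is left as a question in the conclusion of [2].

The difficulty is that a visit cannot be declined. If it makes the motion slower or more expensive, then the target is also an obstacle. Each string $p$ thus gives an exit-time problem with a discontinuous exit cost, which the earlier results known to us do not cover.

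- In [1] a minimum-time visiting problem is turned into a Mayer problem by means of a continuous memory. In [15] unordered reach-avoid games are decomposed recursively, with continuous target functions and dynamics independent of the visits.
- The hybrid theory of [12, 5] includes automatic jumps, but it needs smooth jump sets to which all velocities are transversal.
- Discontinuous exit-time problems are studied in [7, 9, 20] through semicontinuous envelopes and extremal solutions. Ye [20] obtains uniqueness of a lower semicontinuous solution under a compatibility condition.
- Closest in method, Plaskacz and Quincampoix [17] treat the Mayer problem with an arbitrary bounded terminal cost. Their solution is both an infimum of supersolutions and a supremum of subsolutions; see also the envelope solutions in [4, Ch. V]. With a forced exit, such a function need not exist (Remark 2).

We modify the last idea by testing subsolutions only on domains which touch the targets at their final time. This gives existence, comparison and uniqueness for a model with both automatic and optional switches (Theorem 2.4). The exact problem and the system of [2] are particular cases. We then determine when the relaxation of [2] converges for all closed space-time targets (Theorem 2.5), and we correct it in the general case (Theorem 2.6). An example with two balls and smooth dynamics shows that the exact value need not be Borel (Proposition 3). Values are taken over chattering controls; Remark 1 explains why this cannot be avoided.

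We use viscosity solutions [4, 11] and viability theory [10]. Lemmas 2.1 and 2.2 are versions of the classical optimality principles [4, 6, 13], proved here in the form we need. The bilateral solutions of §2.5 are due to Barron–Jensen [8] and Frankowska [13].

## 2. The exact optimal visiting problem

Let $Q=\mathbb R^d\times[0,T]$, with points $z=(x,t)$. Open sets, balls and local extrema are relative to $Q$. Let $\mathcal I=\{0,1\}^N$ and $\bar p=(1,\dots,1)$, and let $e_j$ be the $j$-th unit string. Set $\mathcal I_p=\{p'\in\mathcal I:p'\ge p,\ p'\ne p\}$, where the order is componentwise.

The following hypotheses, taken from [2], hold throughout.

- The control set $A$ is compact. The dynamics $f:\mathbb R^d\times A\times\mathcal I\to\mathbb R^d$ is continuous, bounded by $M$, and $L$-Lipschitz in $x$.
- The running cost $\ell:\mathbb R^d\times A\times\mathcal I\times[0,T]\to[0,+\infty[$ is bounded and continuous. It is uniformly continuous in $x$, uniformly in the other variables.

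The targets $\mathcal T_1,\dots,\mathcal T_N$ are pairwise disjoint closed subsets of $Q$, possibly empty. A *fixed* target, as in [2], has the form $S\times[0,T]$. We set

$$K_p=\bigcup_{j:\,p^j=0}\mathcal T_j,\qquad H^p(z,\xi)=\max_{a\in A}\{-f(x,a,p)\cdot\xi-\ell(x,a,p,t)\}.$$

We omit the discount factor $\lambda$ of [2]. This loses nothing, since multiplying the costs and the unknowns by $e^{-\lambda t}$ removes it from both the control problem and the equations.

A *chattering control* is a measurable map $\mu$ from a time interval to the probability measures on $A$; the functions $f$ and $\ell$ are extended to measures by integration. A *$p$-arc* is a curve $\gamma(s)=(y(s),s)$, $s\in[t,\tau]$, together with a chattering control such that $y'=f(y,\mu,p)$. We allow $\tau=t$. Its cost is

$$c(\gamma)=\int_t^\tau\ell(y(s),\mu(s),p,s)\,ds.$$

We say that arcs converge if their initial times, final times and costs converge, and the curves, prolonged as constants, converge uniformly. We use three standard facts [19].

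- **(F1)** Every sequence of $p$-arcs with bounded initial points has a subsequence converging to a $p$-arc.
- **(F2)** Every $p$-arc is a limit of $p$-arcs with the same initial point, the same time interval, and piecewise constant $A$-valued controls.
- **(F3)** If $y$ is Lipschitz, $g$ is measurable, and $(y'(s),g(s))$ lies a.e. in the convex hull of $\{(f(y(s),a,p),\ell(y(s),a,p,s)):a\in A\}$, then this pair is produced by a chattering control.

### 2.1 Automatic and optional switching

Let $C:Q\times\mathcal I\times\mathcal I\to[0,+\infty]$ be an arbitrary function. A *plan* from $(z,p)$ consists of

- strings $p=p_0,\dots,p_m=\bar p$ with $p_{i+1}\in\mathcal I_{p_i}$;
- times $t=t_0\le\dots\le t_m\le T$;
- a curve $\gamma$ starting at $z$ whose $i$-th *leg* $\gamma|_{[t_i,t_{i+1}]}$ is a $p_i$-arc.

The plan is *admissible* if, for every $i$:

1. $\gamma(s)\notin K_{p_i}$ for $t_i\le s<t_{i+1}$;
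2. if $\gamma(t_{i+1})\in\mathcal T_j$ and $p_i^j=0$, then $p_{i+1}=p_i+e_j$.

The switches in 2 are automatic and cost nothing. Any other switch is optional and costs $C(\gamma(t_{i+1}),p_i,p_{i+1})$. The value $W_p(z)$ is the infimum, over admissible plans, of the sum of the running and switching costs. We set $W_{\bar p}=0$ and $\inf\emptyset=+\infty$.

For $C\equiv+\infty$ this is the *exact* visiting problem. For empty targets and bounded, uniformly continuous $C$, it is the relaxed problem of [2, §2.2], where the targets enter only through $C$.

**Remark 1.** Ordinary controls give the same value in the relaxed problem, by (F2). By Filippov's selection lemma, they also do so whenever the sets $\{(f(x,a,p),b):a\in A,\ b\ge\ell(x,a,p,t)\}$ are convex.

Without convexity, the exact value over ordinary controls is not determined by the Hamiltonians. Take $d=2$, $N=1$, $\ell=0$, $f=(a,1-\min\{x_1^2,1\})$ and the fixed target $\{(0,T)\}\subset\mathbb R^2$. From the origin at time $0$, the target is reached only if $x_1\equiv0$. This is possible for $A=[-1,1]$ and impossible for $A=\{-1,1\}$, although the Hamiltonians coincide.

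### 2.2 A family of stopping problems with forced exit

For a family $U=\{u_p\}$ of functions $Q\to\,]-\infty,+\infty]$, define

$$\psi_p^U(z)=\begin{cases}u_{p+e_j}(z),&z\in\mathcal T_j,\ p^j=0,\\ \min_{p'\in\mathcal I_p}\big(C(z,p,p')+u_{p'}(z)\big),&z\notin K_p.\end{cases}$$

**Proposition 1.** *For $p\ne\bar p$,*

$$W_p(z)=\inf\big\{c(\gamma)+\psi_p^W(\gamma(\tau))\big\},$$

*where the infimum is over the $p$-arcs from $z$ with $\gamma([t,\tau[)\cap K_p=\emptyset$.*

*Proof.* An admissible plan consists of such an arc, a switch obeying rule 2, and an arbitrary admissible plan from the resulting state. Minimize over the last two. ∎

### 2.3 Stopping with forced exit: position and theoretical results

In this subsection we drop $p$. Fix a closed set $K\subset Q$ and an arbitrary function $\psi:Q\to\,]-\infty,+\infty]$. Set

$$\Gamma=K\cup\{t=T\},\qquad\Omega=Q\setminus\Gamma,\qquad\mathcal H\varphi=-\varphi_t+H(z,D_x\varphi).$$

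We consider the problem

$$\max\{u-\psi,\ \mathcal Hu\}=0\ \text{ in }\Omega,\qquad u=\psi\ \text{ on }\Gamma.\tag{1}$$

An arc is *free* if $\gamma([t,\tau[)\cap K=\emptyset$. For $\psi\ge0$ the value is

$$w(z)=\inf\{c(\gamma)+\psi(\gamma(\tau)):\gamma\text{ is a free arc from }z\}.$$

Arcs of zero duration are free, and so are concatenations of free arcs. Hence

$$w\le\psi,\qquad w(\gamma(t))\le c(\gamma)+w(\gamma(\tau))\quad\text{for every free arc }\gamma.\tag{2}$$

For a lower semicontinuous (l.s.c.) $v$, we write $\mathcal Hv\ge0$ at $z$ if $\mathcal H\varphi(z)\ge0$ whenever $\varphi\in C^1$ and $v-\varphi$ has a finite local minimum at $z$. For an upper semicontinuous (u.s.c.) $v$, the inequality $\mathcal Hv\le0$ is defined with local maxima.

An *upper function* on an open set $B\subset Q$ is an l.s.c. $v:B\to\,]-\infty,+\infty]$ which is a viscosity supersolution of (1) for some l.s.c. obstacle $\hat\psi\ge\psi$ on $B$. Explicitly,

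$$v(z)<\hat\psi(z)\quad\Longrightarrow\quad z\in\Omega\ \text{ and }\ \mathcal Hv\ge0\text{ at }z.$$

A *lower function* on an open set $D\subset\{t<T\}$ is a u.s.c. $v:\overline D\to[-\infty,+\infty[$ with $\mathcal Hv\le0$ in $D$.

A *test domain* is a nonempty bounded open set $D\subset\Omega$ such that every point of $\overline D\cap K$ has time coordinate $\sup\{t:(x,t)\in D\}$.

**Definition.** Let $u:Q\to\,]-\infty,+\infty]$ be any function.

- It is an *envelope supersolution* of (1) if $Q$ is covered by open sets on each of which $u$ is the pointwise infimum of a family of upper functions.
- It is an *envelope subsolution* if $u\le\psi$ and $Q$ is covered by open sets $B$ with the following property. For every test domain $D$ with $\overline D\subset B$, the function $u$ is, on $\overline D$, the pointwise supremum of a family of lower functions.
- It is an *envelope solution* if it is both.

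The definition is local and involves only $H$, $K$ and $\psi$.

**Proposition 2.** *Let $u:Q\to\mathbb R$ be continuous, and let $\psi$ be continuous on $\Omega$. Then $u$ is an envelope solution if and only if $u=\psi$ on $\Gamma$ and $u$ is a viscosity solution of (1) in $\Omega$.*

*Proof.* A viscosity solution satisfies $u\le\psi$ and is itself a lower function on every test domain. If $u=\psi$ on $\Gamma$, it is also an upper function: take $\hat\psi=u$ on the closed set $\{u=\psi\}$ and $\hat\psi=+\infty$ elsewhere.

Conversely, upper functions dominate $\psi$ on $\Gamma$, so an envelope solution equals $\psi$ there. Balls with closure in $\Omega$ are test domains. We conclude by the standard stability lemma [11, Lemma 4.2]: a supremum of viscosity subsolutions is a subsolution if it is u.s.c., and symmetrically for supersolutions. ∎

**Lemma 2.1.** *If $v$ is a lower function on $D$ and $\gamma$ is an arc with $\tau>t$ and $\gamma([t,\tau[)\subset D$, then*

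$$v(\gamma(t))\le c(\gamma)+v(\gamma(\tau)).$$

*Proof.* By upper semicontinuity we may assume $\gamma([t,\tau])\subset D$. By (F2) and upper semicontinuity again, it suffices to treat a constant control $a\in A$. We may assume $v(\gamma(t))>-\infty$.

Fix $\varepsilon>0$ and prolong $y$ backwards with the same control. For small $\rho>0$, the compact tube

$$Z=\{(x,s)\in Q:\ t-\rho\le s\le\tau,\ |x-y(s)|\le\rho\}$$

lies in $D$, and $\ell(x,a,s)<\ell(y(s),a,s)+\varepsilon$ on it. Put

$$\varphi_k(x,s)=ke^{-2Ls}|x-y(s)|^2+k\big((t-s)^+\big)^2-\int_t^s\big(\ell(y(r),a,r)+\varepsilon\big)\,dr.$$

The Lipschitz bound on $f$ gives

$$\partial_s\varphi_k+f(x,a)\cdot D_x\varphi_k\le-\ell(y(s),a,s)-\varepsilon.$$

Hence $\mathcal H\varphi_k>0$ on $Z$.

Let $(x_k,s_k)$ maximize $v-\varphi_k$ on $Z$. The maximum is at least $v(\gamma(t))$, and $v$ is bounded above on $Z$. Therefore $|x_k-y(s_k)|\to0$ and $(t-s_k)^+\to0$. If $s_k<\tau$ for some large $k$, we have a local maximum in $D$, contradicting $\mathcal Hv\le0$. So $s_k=\tau$ for large $k$, and

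$$v(\gamma(t))\le v(x_k,\tau)+c(\gamma)+\varepsilon T.$$

Let $k\to\infty$ and then $\varepsilon\to0$. ∎

The next proof uses two results on proximal normals.

- *Viability* [10, §4.2]. Let $E\subset\mathbb R^n$ be closed, and let $F$ be a bounded u.s.c. multifunction with nonempty compact convex values. Suppose $\min_{b\in F(e)}\zeta\cdot b\le0$ for every $e\in E$ and every proximal normal $\zeta$ to $E$ at $e$. Then from each point of $E$ there starts a solution of $e'\in F(e)$ which remains in $E$ for all positive times.
- *Horizontal normals* [18]. A horizontal proximal normal to the epigraph of an l.s.c. function $v$ at $(z,v(z))$ is a limit of non-horizontal proximal normals at points $(z_n,v(z_n))\to(z,v(z))$.

**Lemma 2.2.** *Let $v$ be an upper function on $B$ with $v(z_0)<+\infty$, and let $B$ contain the closed ball of centre $z_0$ and radius $\rho$. Then there is a free arc $\gamma$ from $z_0$ to a point $z_1$ such that either*

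(a) *$c(\gamma)+\psi(z_1)\le v(z_0)$, or*

(b) *$|z_1-z_0|=\rho$ and $c(\gamma)+v(z_1)\le v(z_0)$.*

*Proof.* Redefine $v$ as $+\infty$ at all points of $\mathbb R^{d+1}$ outside the closed ball, and let $E$ be its epigraph. The set

$$\Sigma=\{(z,r)\in E:\ r\ge\hat\psi(z)\ \text{ or }\ |z-z_0|=\rho\}$$

is closed. Extend $\ell$ continuously by constants outside $[0,T]$, and put

$$F(z,r)=\operatorname{co}\{(f(x,a),1,-\ell(x,a,t)):a\in A\}.$$

Let $\zeta=(\xi,\vartheta,-\beta)$ be a proximal normal to $E$ at $(z,r)\in E\setminus\Sigma$. Then $\beta\ge0$, and $(z,v(z))\notin\Sigma$. We claim that $\min_{b\in F(z,r)}\zeta\cdot b\le0$.

If $\beta>0$, then $r=v(z)$ and $(\xi,\vartheta)/\beta$ is a proximal subgradient of $v$ at $z$. The claim is then the inequality $\mathcal Hv\ge0$. If $\beta=0$, then $\zeta$ is also a proximal normal at $(z,v(z))$. The claim follows by approximation with non-horizontal normals, because $\Sigma$ is closed and $F$ is continuous.

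On $\Sigma$, replace $F$ by $\operatorname{co}(F\cup\{0\})$. The new multifunction is u.s.c. and satisfies the viability condition on all of $E$. Take a solution in $E$ starting at $(z_0,v(z_0))$. Until it meets $\Sigma$ it follows $F$, and its $z$-component stays in $\Omega$. It therefore meets $\Sigma$ by the time its time coordinate equals $T$. By (F3), its $z$-component up to the first meeting is a free arc $\gamma$, and $(z_1,v(z_0)-c(\gamma))\in\Sigma$. This is (a) or (b). ∎

**Theorem 2.3.** *Let $K$ be closed and let $\psi:Q\to[0,+\infty]$ be arbitrary. Then $w$ is an envelope solution of (1). Every envelope subsolution is at most $w$, and every envelope supersolution is at least $w$.*

*Proof. Step 1: $w$ is a subsolution.* We have $w\le\psi$ by (2). Let $D$ be a test domain and $z_0\in\overline D$. For $z\in\overline D$, let $S(z)\in[0,+\infty]$ be the infimum of the costs of arcs from $z_0$ to $z$ contained in $\overline D$. By (F1), $S$ is l.s.c.

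Every arc in $\overline D$ is free, because $\overline D$ meets $K$ only at its last time. Thus (2) gives $w(z_0)\le S+w$. For each real $b\le w(z_0)$, the function $v=b-S$ is therefore u.s.c., with $v\le w$ and $v(z_0)=b$.

Suppose $v-\varphi$ has a finite local maximum at $z\in D$. For a short arc $\gamma$ from $z$ with constant control $a$, concatenation gives

$$\varphi(\gamma(\tau))-\varphi(z)\ge v(\gamma(\tau))-v(z)\ge-c(\gamma).$$

Divide by $\tau-t$ and let $\tau\downarrow t$. Since $a$ is arbitrary, $\mathcal H\varphi(z)\le0$. So $v$ is a lower function, and the supremum of these functions over $z_0$ and $b$ is $w$.

*Step 2: $w$ is a supersolution.* Let $\gamma$ be a free arc with $\psi(\gamma(\tau))<+\infty$. Define

$$v(\gamma(s))=c(\gamma|_{[s,\tau]})+\psi(\gamma(\tau)),$$

and $v=+\infty$ off the arc. Let $\hat\psi=\psi$ at $\gamma(\tau)$ and $\hat\psi=+\infty$ elsewhere. Both functions are l.s.c., and $v\ge w$.

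The inequality $v<\hat\psi$ holds only at points $\gamma(s)$ with $s<\tau$, and these lie in $\Omega$. If $v-\varphi$ has a local minimum at such a point, then for small $h>0$

$$0\le\varphi(\gamma(s))-\varphi(\gamma(s+h))-c(\gamma|_{[s,s+h]})\le\int_s^{s+h}\mathcal H\varphi(\gamma(r))\,dr.$$

Hence $\mathcal H\varphi(\gamma(s))\ge0$, and $v$ is an upper function on $Q$. So is the constant $+\infty$. The infimum of all these functions is $w$.

*Step 3: a subsolution $u$ satisfies $u\le w$.* Since $u\le\psi$, it suffices to prove

$$u(\gamma(t))\le c(\gamma)+u(\gamma(\tau))\tag{3}$$

for free arcs with $\tau>t$. Subdividing the arc, we may assume that the closed $\rho$-neighbourhood of its range $G$ lies in one set $B$ of the cover, for some $\rho>0$. Let

$$D=\Big\{z'=(x',t')\in Q:\ t'<\tau,\ \operatorname{dist}(z',G)<\min\big\{\rho,\tfrac12\operatorname{dist}(z',\Gamma)\big\}\Big\}.$$

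This bounded open set satisfies $\gamma([t,\tau[)\subset D\subset\Omega$ and $\overline D\subset B$. Moreover,

$$\overline D\cap K\subset G\cap K\subset\{\gamma(\tau)\},$$

so $D$ is a test domain. By Lemma 2.1, each lower function $v\le u$ satisfies $v(\gamma(t))\le c(\gamma)+u(\gamma(\tau))$. Taking the supremum gives (3).

*Step 4: a supersolution $u$ satisfies $u\ge w$.* Let $u(z_0)<+\infty$. All arcs from $z_0$ lie in one compact set. Choose $\rho>0$ so that every closed ball of radius $\rho$ centred in that set lies in a member of the cover.

Fix $\varepsilon>0$, and apply Lemma 2.2 to an upper function $v\ge u$ with $v(z_0)\le u(z_0)+\varepsilon$. In case (a) we stop. In case (b) we have $c(\gamma)+u(z_1)\le u(z_0)+\varepsilon$, and we repeat the construction from $z_1$.

An arc in case (b) lasts at least $\rho/(1+M)$. Hence case (a) occurs within $n=1+T(1+M)/\rho$ steps. The concatenated arc is free and gives $w(z_0)\le u(z_0)+n\varepsilon$. Let $\varepsilon\to0$. ∎

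**Remark 2.** Existence fails if all bounded open sets $D\subset\Omega$ are admitted as test domains, as a direct transcription of [17] would require. Take $d=1$, $T=2$, $f=a\in[-1,1]$, $\ell=0$ and $K=\{(0,1)\}$. Let $\psi=0$ at $(1,2)$ and $\psi=1$ elsewhere. For small $\varepsilon>0$,

$$w(-\varepsilon,1-\varepsilon)=1,\qquad w(\varepsilon,1+\varepsilon)=0.$$

Let $v\le w$ be a lower function on a punctured ball centred at $(0,1)$ which contains these two points. Arcs from the first point with constant speed $a<1$ miss $K$. Applying Lemma 2.1 and letting $a\uparrow1$ gives $v(-\varepsilon,1-\varepsilon)\le0$. So $w$, the only candidate by Theorem 2.3, is not a supremum of such functions.

### 2.4 Optimality condition for $W_p$ in PDE form

Let $\Gamma_p$, $\Omega_p$ and $\mathcal H^p$ be defined from $K_p$ and $H^p$ as in §2.3. Consider the system

$$\begin{cases}\max\{u_p-\psi_p^U,\ \mathcal H^pu_p\}=0&\text{in }\Omega_p,\quad p\ne\bar p,\\ u_p=\psi_p^U&\text{on }\Gamma_p,\quad p\ne\bar p,\\ u_{\bar p}=0.\end{cases}\tag{4}$$

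A family $U$ with $u_{\bar p}=0$ is an envelope subsolution, supersolution or solution of (4) if each $u_p$ is one for the obstacle $\psi_p^U$.

**Theorem 2.4.** *Let $f$ and $\ell$ satisfy the standing hypotheses, let the targets be disjoint and closed, and let $C$ be any $[0,+\infty]$-valued function. Then $W=\{W_p\}$ is the unique envelope solution of (4) among all families of functions $Q\to\,]-\infty,+\infty]$. Moreover, if $U$ is an envelope subsolution and $\tilde U$ an envelope supersolution, then*

$$u_p\le W_p\le\tilde u_p\quad\text{on }Q,\text{ for every }p.$$

*Proof.* Proposition 1 and Theorem 2.3 show that $W$ is a solution.

We prove the inequalities by backward induction on $\sum_jp^j$. They hold for $\bar p$. If they hold on $\mathcal I_p$, then $\psi_p^U\le\psi_p^W\le\psi_p^{\tilde U}$. A subsolution remains one when the obstacle is raised, and a supersolution remains one when it is lowered. Theorem 2.3 with $\psi=\psi_p^W$ now gives the inequalities for $p$. ∎

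For empty targets and bounded, uniformly continuous $C$, (4) is the system of [2, Theorem 2.5]. By Proposition 2, the uniqueness stated there is contained in Theorem 2.4.

For $C\equiv+\infty$, the theorem characterizes the exact value at every point. In particular it determines the set $\{W_p<+\infty\}$ from which the visit can be completed.

### 2.5 Equivalence of the exact and the relaxed models

From now on $W$ is the exact value, so $C\equiv+\infty$. Put $d_j=\min\{1,\operatorname{dist}(\cdot,\mathcal T_j)\}$. Let $V_p^k$ be the values of the relaxed problem, with no automatic switches and with

$$C_k(z,p,p')=k\sum_{j:\,p'^j\ne p^j}d_j(z).$$

This is the distance cost suggested in [2], truncated and weighted by $k$. The functions $V_p^k$ are nondecreasing in $k$. They are bounded and uniformly continuous, by [2, Proposition 1] applied recursively.

A *bilateral solution* is a family of l.s.c. functions $u_p:Q\to\,]-\infty,+\infty]$, with $u_{\bar p}=0$, satisfying the following for $p\ne\bar p$. We have $u_p=\psi_p^U$ on $\Gamma_p$, and at every finite local minimum $z=(x,t)$ of $u_p-\varphi$, with $\varphi\in C^1$,

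$$\mathcal H^p\varphi(z)\ge0\ \text{ if }z\in\Omega_p,\qquad\mathcal H^p\varphi(z)\le0\ \text{ if }t>0.\tag{5}$$

**Theorem 2.5.** *Any bilateral solution equals $W$. For given $f$ and $\ell$, the following are equivalent, where the targets range over all disjoint closed subsets of $Q$.*

(i) *$H^p\le H^{p'}$ whenever $p'\in\mathcal I_p\setminus\{\bar p\}$.*

(ii) *For all targets and all $p$, $V_p^k\uparrow W_p$ pointwise as $k\to\infty$.*

(iii) *For all targets and all $p$, $W_p$ is l.s.c.*

(iv) *For all targets, a bilateral solution exists.*

Condition (i) holds, for example, when $f$ and $\ell$ do not depend on $p$. A different monotonicity condition is used in [15] to decompose two-player games.

*Proof. Uniqueness.* Let $U$ be a bilateral solution. Since $\psi_p^U$ is l.s.c., each $u_p$ is an upper function. Theorem 2.4 gives $u_p\ge W_p$.

By the second inequality in (5), $-u_p(x,T-t)$ is a lower function on $\{t<T\}$ for the dynamics $-f$ and the running cost $\ell(x,a,p,T-t)$. Lemma 2.1, applied to reversed arcs, gives (3) for $u_p$ along every $p$-arc. Also $u_p\le\psi_p^U$. Proposition 1 and backward induction yield $u_p\le W_p$. In particular, (iv) implies (iii).

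*(i) implies (ii).* Call a plan a *tour* if, for each $i$, there is $j$ with $p_{i+1}=p_i+e_j$ and $\gamma(t_{i+1})\in\mathcal T_j$. Then $W_p$ is the infimum of the running cost over admissible tours. Let $\underline W_p\le W_p$ be the infimum over all tours.

Tours pay no penalty, so $V_p^k\le\underline W_p$. Suppose $\lim_kV_p^k(z)<+\infty$, and take $1/k$-optimal plans. By (F1), a subsequence has fixed strings and converging legs. In the limit plan, each switch takes place in all the targets it marks. The targets are disjoint, so the limit is a tour. Its cost is at most $\lim_kV_p^k(z)$. Hence $V_p^k\uparrow\underline W_p$.

By convex duality, the least running cost at which a chattering control produces the velocity $b$ at $(z,p)$ is

$$\sup_\xi\{-\xi\cdot b-H^p(z,\xi)\},$$

with the value $+\infty$ if $b$ is not available. Under (i), this is nonincreasing in $p$ on $\mathcal I\setminus\{\bar p\}$.

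Given a tour, let $q(s)$ be obtained from $p$ by marking every target met by $\gamma([t,s])$. On the $i$-th leg we have $q(s)\ge p_i$. By (F3), the same curve can be followed with the string $q(s)$, at no greater cost, until $q$ reaches $\bar p$. Cutting it at the first visiting times gives an admissible tour. Thus $W_p=\underline W_p$.

*(ii) implies (iii).* A supremum of continuous functions is l.s.c.

*(i) implies (iv).* We now know that $W_p=\underline W_p$ is l.s.c. It equals $\psi_p^W$ on $\Gamma_p$ by Proposition 1. It is an infimum of upper functions and $\psi_p^W=+\infty$ in $\Omega_p$, so the stability lemma gives the first inequality in (5).

Any $p$-arc can be prefixed to a tour, so $\underline W_p$ satisfies (3) along every $p$-arc. Let $z=(x,t)$, with $t>0$, be a finite local minimum of $W_p-\varphi$. For a short arc ending at $z$ with constant control $a$,

$$\varphi(\gamma(t-h))-\varphi(z)\le W_p(\gamma(t-h))-W_p(z)\le c(\gamma|_{[t-h,t]}).$$

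Dividing by $h$ and letting $h\downarrow0$ gives the second inequality in (5).

*(iii) implies (i).* Suppose (i) fails. Then it fails for some $p'=p+e_j\ne\bar p$. By continuity there are $\xi$ and $z_0=(x_0,t_0)$, with $t_0<T$, such that

$$\delta:=H^p(z_0,\xi)-H^{p'}(z_0,\xi)>0.$$

Let $a$ attain the maximum in $H^p(z_0,\xi)$, and write $f_0=f(x_0,a,p)$ and $\ell_0=\ell(x_0,a,p,t_0)$. For small $h>0$, let $\gamma$ be the $p$-arc from $z_0$ with control $a$ and duration $h$. Put

$$\mathcal T_j=\{z_0,\gamma(t_0+h)\}.$$

Continue from $\gamma(t_0+h)$ with the string $p'$, by legs of duration $h^2$. Mark one remaining index at the end of each leg, and let the corresponding target be the endpoint of that leg. These one-point targets lie within $O(h^2)$ of $z_0+h(f_0,1)$. The targets already marked in $p$ are taken empty.

For $t_0<s\le t_0+h$, this construction gives an admissible tour from $(\gamma(s),p)$. Uniformly in $s$,

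$$W_p(\gamma(s))\le h\ell_0+o(h).$$

From $(z_0,p)$, on the other hand, the switch to $p'$ is immediate, and a $p'$-arc must then reach a one-point target. Along this arc the running cost is at least $-\xi\cdot y'(s)-H^{p'}((y(s),s),\xi)$. Therefore

$$W_p(z_0)\ge-h\,\xi\cdot f_0-hH^{p'}(z_0,\xi)+o(h)=h\ell_0+h\delta+o(h).$$

For small $h$, the function $W_p$ is not l.s.c. at $z_0$. ∎

### 2.6 A relaxation for non-monotone Hamiltonians

The relaxation of §2.5 lets the trajectory cross a target without recording the visit. To prevent this, the controller will announce the time $r$ of the next visit and pay for approaching the targets too early.

A *gauge* is a continuous nondecreasing function $\omega:[0,+\infty[\,\to[0,1]$ which vanishes exactly at $0$. Let $\Delta_p=\min_{j:\,p^j=0}d_j$. Starting from $V_{\bar p}^{\omega,k}=0$, define recursively

$$V_p^{\omega,k}(x,t)=\inf_{t\le r\le T}v_{p,r}(x,t),$$

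where $v_{p,r}$ solves

$$\begin{cases}\mathcal H^pv=k\big(\omega(r-t)-\Delta_p(x,t)\big)^+,&0\le t<r,\\ v(x,r)=\min_{j:\,p^j=0}\big(kd_j+V_{p+e_j}^{\omega,k}\big)(x,r).\end{cases}\tag{6}$$

This is a standard finite-horizon problem. Its value function is its only continuous viscosity solution, as also follows from Theorem 2.3 and Proposition 2. The usual Gronwall estimates make the functions $v_{p,r}$ bounded and uniformly continuous, uniformly in $r$. Comparing $r$ with $\max\{r,t'\}$ at a nearby initial time $t'$, we see that $V_p^{\omega,k}$ is bounded and uniformly continuous too.

**Theorem 2.6.** *For the exact problem, under the standing hypotheses:*

(i) *$W_p=\inf_\omega\lim_{k\to\infty}V_p^{\omega,k}$ everywhere on $Q$.*

(ii) *For every finite Borel measure $\nu$ on $Q$ there is a single gauge $\omega$ such that, for all $p$,*

$$W_p=\lim_{\varepsilon\downarrow0}\lim_{k\to\infty}V_p^{\varepsilon\omega,k}\qquad\nu\text{-a.e.}$$

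(iii) *The sets $\{W_p<b\}$, $b\le+\infty$, are analytic in the sense of Suslin.*

*Proof. Step 1: the limit in $k$.* Unfolding (6), we find that $V_p^{\omega,k}$ is the infimum of the running cost plus $kP_\omega$, over all plans with $p_{i+1}=p_i+e_{j_i}$. Here

$$P_\omega=\sum_i\Big(d_{j_i}(\gamma(t_{i+1}))+\int_{t_i}^{t_{i+1}}\big(\omega(t_{i+1}-s)-\Delta_{p_i}(\gamma(s))\big)^+ds\Big).$$

The penalty $P_\omega$ is continuous under convergence of legs. As in §2.5, (F1) gives $V_p^{\omega,k}\uparrow W_p^\omega$, where $W_p^\omega$ is the infimum of the cost over the tours satisfying

$$\Delta_{p_i}(\gamma(s))\ge\omega(t_{i+1}-s)\quad\text{for all }i\text{ and }s\in[t_i,t_{i+1}].\tag{7}$$

Such tours are admissible, so $W_p^\omega\ge W_p$.

*Step 2: proof of (iii).* Say that a tour has *$n$-th margin* $\delta$ if $\Delta_{p_i}(\gamma(s))\ge\delta$ whenever $t_i\le s<t_{i+1}-1/n$. This property passes to limits of tours. A tour is admissible if and only if it has a positive $n$-th margin for every $n$.

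Fix $p$ and a rational $q$. Let $E$ be the set of starting points of admissible tours with initial string $p$ and cost at most $q$. For rationals $\delta_1,\dots,\delta_n\in\,]0,1]$, let $E(\delta_1,\dots,\delta_n)$ be the subset obtained by also prescribing the first $n$ margins. For an infinite sequence $\delta$ of such rationals, put

$$F_\delta=\bigcap_n\overline{E(\delta_1,\dots,\delta_n)}.$$

Let $z\in F_\delta$. For each $n$, take a tour of cost at most $q$ which starts within $1/n$ of $z$ and has the first $n$ margins. By (F1), a subsequence converges to a tour from $z$, of cost at most $q$, with all the margins $\delta_n$. It follows that $E=\bigcup_\delta F_\delta$.

Thus $E$ is obtained from closed sets by the Suslin operation, and so it is analytic [16, §25]. Taking the union over $q<b$ proves (iii).

*Step 3: proof of (ii) and (i).* We follow the proof of Choquet's capacitability theorem [16, §30]. As $\delta_{n+1}\downarrow0$, the sets $E(\delta_1,\dots,\delta_{n+1})$ increase to $E(\delta_1,\dots,\delta_n)$. The outer measure $\nu^*$ is continuous along increasing sequences. Given $\eta>0$, we can therefore choose the $\delta_n$ successively so that

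$$\nu^*(E(\delta_1,\dots,\delta_n))>\nu^*(E)-\eta\quad\text{for all }n.$$

Then $\nu(F_\delta)\ge\nu^*(E)-\eta$. So countably many of the closed sets $F_\delta\subset E$ cover $E$ up to a $\nu$-null set.

List the sequences used, for all $p$ and $q$, as $\delta^{(1)},\delta^{(2)},\dots$. Choose a gauge with

$$\omega(1/n)\le\min_{l\le n}\delta^{(l)}_{n+1}\quad\text{for every }n.$$

Consider a tour with margins $\delta^{(l)}$, and a time $s\in[t_i,t_{i+1}[$.

- If $t_{i+1}-s\in\,]1/(n+1),1/n]$ with $n\ge l$, then $\Delta_{p_i}(\gamma(s))\ge\delta^{(l)}_{n+1}\ge\omega(t_{i+1}-s)$.
- If $t_{i+1}-s>1/l$, then $\Delta_{p_i}(\gamma(s))\ge\delta^{(l)}_l$.

So the tour satisfies (7) for the gauge $\varepsilon\omega$ whenever $\varepsilon\le\delta_l^{(l)}$.

Consequently, outside one null set, $W_p(z)<q$ implies $W_p^{\varepsilon\omega}(z)\le q$ for small $\varepsilon$. Together with Step 1 this proves (ii). Taking a Dirac mass for $\nu$ gives (i). ∎

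### 2.7 Sharpness of the regularity

The regularity in Theorem 2.6 (iii) is optimal, even for smooth data and fixed targets.

**Proposition 3.** *There is an exact visiting problem in $\mathbb R^3$, with two fixed closed balls as targets, $A=[-1,1]$, $\ell\equiv1$ and $C^\infty$ control-affine dynamics, for which $W_{(0,0)}$ is not Borel.*

*In $\mathbb R^4$, with $A=[-1,1]^2$ and data of the same kind, every analytic subset of $[0,1]$ occurs as $\{\theta:W_{(0,0)}(x_\theta,0)<+\infty\}$, where $x_\theta$, $\theta\in[0,1]$, parametrizes a segment.*

*Proof.* Let $n\in\{1,2\}$, $A=[-1,1]^n$ and $T=10$. Let $G\subset[0,1]^n$ be a $G_\delta$ set, and let $\pi\in C^\infty(\mathbb R^n)$ satisfy $|\pi|\le1$ on $A$. We first build a problem whose feasible parameters $\theta\in[0,1]$ are exactly those in $\pi(G)$.

*Construction.* Write $x=(\sigma,r,h)\in\mathbb R^n\times\mathbb R\times\mathbb R$. The first target is the ball of radius $4$ centred at the origin. The second is the unit ball centred at $(0,1,8)$. Over $R=[-1,1]^n\times[-3,1]$, the top of the first ball is the smooth graph

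$$h=\kappa(\sigma,r):=\sqrt{16-|\sigma|^2-r^2}.$$

Write $\mathbb R^n\setminus G=\bigcup_{m\ge1}F_m$ with each $F_m$ closed. Every closed set is the zero set of a smooth nonnegative function [14, Theorem 2.29]. So we may choose a smooth $\eta(\sigma,r)\ge0$, with $\eta\ge2$ for $r\le-2$, whose zero set is

$$\{r=0\}\cup\bigcup_m\big(F_m\times\{-1/m\}\big).$$

We also choose the following smooth functions:

- $g(\sigma,r)$, compactly supported and equal to $\kappa-\pi+\eta$ on $R$;
- $\beta(r)\ge0$, supported in $]-3,-2[$, with integral $1$;
- $\chi(r)\in[0,1]$, equal to $1$ for $r\le0$ and to $0$ for $r\ge1$.

The dynamics is

$$f(x,a,(0,0))=\big(\beta a,\ \chi,\ \beta\,a\cdot D_\sigma g+\chi\,\partial_rg\big),\qquad f(x,a,(1,0))=(a,0,1),$$

with $f=0$ for the other two strings. The standing hypotheses hold, and ordinary and chattering controls give the same trajectories. Put $x_\theta=(0,-3,\theta+g(0,-3))$.

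*Feasible parameters.* Start at $x_\theta$ at time $0$. Before the first switch, $(\sigma,r)$ stays in $R$ and $h-g$ is constant. Hence

$$h-\kappa=\theta-\pi(\sigma)+\eta(\sigma,r).\tag{8}$$

While $r\le-2$, the quantity (8) is positive and $\sigma$ can be steered to any point of $[-1,1]^n$. Afterwards $\sigma$ is frozen. The first ball is met at the first zero of (8).

If the second ball is visited first, the motion stops and the tour fails. After a visit to the first ball $r$ is frozen, while the second ball lies in $\{r\ge0\}$. So the first zero of (8) must occur at some $r\ge0$. There are three cases.

- If $\theta>\pi(\sigma)$, then (8) has no zero.
- If $\theta<\pi(\sigma)$, then it has a zero with $r<0$.
- If $\theta=\pi(\sigma)$, then the first zero has $r=0$ when $\sigma\in G$, and $r<0$ otherwise.

Finally, from $(\sigma,0,\kappa(\sigma,0))$ the height $8$ is reached in a time between $4$ and $5$. This is enough to bring $\sigma$ to $0$, and so to touch the second ball at $(0,0,8)$ before time $T$. Thus $\theta$ is feasible if and only if $\theta\in\pi(G)$.

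*Choice of $\pi$ and $G$.* For $n=2$ take $\pi(\sigma)=\sigma_1$. Every analytic subset of $[0,1]$ is the projection of a $G_\delta$ subset of $[0,1]^2$ [16, §14].

For $n=1$, identify the Cantor set with $\{0,1\}^{\mathbb N}$. Its $m$-th digit is locally constant, so it extends to some $b_m\in C_c^\infty(\mathbb R;[0,1])$. Put $\pi=\sum_{m\ge1}\varepsilon_mb_{2m}$, where

$$0<\varepsilon_{m+1}\le\varepsilon_m/3,\qquad\varepsilon_m\|b_{2m}\|_{C^m}\le2^{-m}.$$

Then $\pi$ is smooth with values in $[0,1]$. On the Cantor set it is the projection onto the even digits, followed by a topological embedding. By Suslin's theorem [16, §14], some $G_\delta$ subset $G$ of $\{0,1\}^{\mathbb N}\times\{0,1\}^{\mathbb N}$ has a non-Borel projection. For this $G$ the set $\pi(G)$ is not Borel, and hence neither is $W_{(0,0)}$. ∎

It follows that no notion of solution confined to Borel functions can characterize the exact value in general. It also follows that the infimum in Theorem 2.6 (i) cannot always be reduced to countably many gauges, and that the null set in (ii) cannot always be removed.

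## 3. Conclusion

The exact optimal visiting problem, with chattering controls or convex velocity–cost sets, is well posed in the class of envelope solutions under the hypotheses of [2] on $f$ and $\ell$. If the Hamiltonians are monotone in the memory, its value is also the unique bilateral solution and the limit of the relaxation of [2]. In general it is recovered from the continuous problems (6). One gauge suffices for almost every starting point of a given population, which may be useful in the mean-field setting of [3].

Two questions remain open. Our proof that monotonicity is necessary uses targets localized in time, and we do not know the sharp condition for fixed targets alone. We also do not know whether a non-Borel value can occur for $d\le2$.
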